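# PREDICTION TRAINING, HIDDEN KNOWLEDGE, AND PROVABLE HALLUCINATION DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prediction training can leave correct answers in hidden states after they have disappeared from the outputs. We prove this for a two-layer associative memory with about $dD$ parameters, trained by gradient flow on successive batches of true facts. With equal learning rates, one further batch reduces accuracy on earlier facts to chance without shrinking the logits. Every output-based hallucination detector then has AUROC tending to $1/2$, even with access to the whole logit function. The hidden states retain the answers for order $dD$ further facts, the largest order that linear readouts allow. We derive the law of these states and the exact limiting AUROC of the local mixture energy detector. This AUROC tends to one when $o(dD)$ facts have intervened. The advantage of hidden states appears at an explicit threshold in the learning rate of the prediction head.

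## 1 Introduction

A language model computes hidden states for a question before it answers. Detectors that read these states can anticipate errors (Ji et al., 2024), and internal representations sometimes identify a correct answer that the model fails to give (Orgad et al., 2025). Prediction training, however, rewards only the output. It is unclear why training should store information about correctness that the output does not express.

The empirical evidence is mixed. Some studies find that the advantage over output-based scores is small or confined to particular tasks (Cho et al., 2026; Armstrong et al., 2026). Anonymous (2027) approach the question through training dynamics. They derive the limiting differences between attention representations under a fixed head, and they propose a successful detector called local mixture energy. Their theorem does not model wrong answers, so its connection to the detector is qualitative. This leaves their motivating question open. Can prediction training produce a geometry that reveals errors when the outputs cannot, and how much can that geometry hold?

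We answer both parts in an associative memory whose representations and head are trained together. When new facts arrive, a sufficiently fast head first shrinks almost to zero and then regrows in a random direction. The new facts are written along that direction. Earlier facts lie along directions that the head no longer reads, and for the same reason later gradients barely disturb them.

This yields both sides of a separation. No detector based on the logit function beats chance on the earlier facts. Local mixture energy, with its original centering, normalization, and neighbor selection, has an explicit AUROC that can reach one. A signed average of reference states attains the optimal AUROC for the limiting state law and also recovers the answers.

## 2 Related Work

**Hallucination and internal representations.** Kalai & Vempala (2024) prove that calibrated models must hallucinate on arbitrary facts. Ravfogel et al. (2025) explain a linear truth encoding in a setting where that encoding lowers the prediction loss. In membership inference, Sablayrolles et al. (2019) show that outputs suffice under a Gibbs model of training, while Suri et al. (2024) find a benefit from parameter access under a stationary SGD model. The information studied here is the answer itself, and the loss gives no reward for keeping it. To our knowledge, no earlier analysis of training gives both a chance-level bound for all output-based hallucination detectors and a guarantee for a geometric detector.

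**Forgetting in outputs and representations.** Training on new facts can encourage hallucination (Gekhman et al., 2024). Probing and brief retraining often recover apparently forgotten knowledge (Davari et al., 2022; Zheng et al., 2025). Lanzillotta et al. (2025) analyze a related gap under replay using neural collapse. Evron et al. (2022) study sequential linear regression through products of projections, which resemble our update along a single hidden direction. Cheung et al. (2019) prevent interference by assigning random context vectors to tasks. We show that gradient flow makes such an assignment by itself, and we compute the resulting memory curve.

**Training dynamics.** Associative memories are a common abstraction for Transformer weights (Bietti et al., 2023). Kumar et al. (2022) show that fitting the head first limits feature distortion in two-layer linear networks. Our proof uses the layer balance law (Du et al., 2018) and a separation of time scales (Marion & Berthier, 2023). Its main task is to follow the direction of the head through a near-zero saddle.

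## 3 Training Dynamics and Representation Geometry

A question has a random key $x\in\mathbb R^D$ and a true answer $y\in\{\pm1\}$. The pre-generation state and logit are

$$h(x)=Wx\in\mathbb R^d,\qquad f(x)=u^\top h(x). \tag{1}$$

The model answers $\operatorname{sign}f(x)$. One may view $x$ as a pooled context and $W$ as a value matrix.

Training fits $T$ batches in turn, each containing $B=\lfloor\alpha D\rfloor$ new facts, where $0<\alpha<1$. The loss may be squared error or cross-entropy with any positive quadratic logit penalty. The head has relative learning rate $\kappa$. Both dimensions grow, with $d$ at most a small power of $D$ and $T=O(d)$. Appendix A gives the full model.

Write $X_j,y_j$ for the keys and answers of batch $j$, and set $\Theta_j=X_jX_j^\top$ and $\mu=\sqrt{1-\alpha}$. After this batch, the head is approximately $rv_j$ for an explicit constant $r$ and the unit vector

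$$v_j\ \propto\ J(u_{j-1})+\kappa W_{j-1}X_j^\top y_j. \tag{2}$$

Here $J$ is a radial map determined by the loss. The first term favors the previous direction, and the second is a fresh Gaussian vector. The memory receives the rank-one update

$$W_j\approx W_{j-1}+v_j\big(\mu y_j-X_jW_{j-1}^\top v_j\big)^\top\Theta_j^{-1}X_j. \tag{3}$$

Theorem 1 in Appendix B proves these formulas with polynomially small errors.

Now consider a question from batch $i$, whose age is $a=T-i$. Its final state has the asymptotic law

$$h\mid y\sim\mathcal N\big(\mu yq,\ I-qq^\top\big),\qquad q=(I-\alpha v_Tv_T^\top)\cdots(I-\alpha v_{i+1}v_{i+1}^\top)v_i. \tag{4}$$

The state carries the answer with strength $|q|$. The output receives only $q^\top v_T$.

With $J_r=|J(rv_j)|$, the overlap between consecutive heads and the number of later facts per parameter tend to

$$\omega=\lim\frac{J_r}{\sqrt{J_r^2+\kappa^2Bd}},\qquad s=\lim\frac{aB}{dD}. \tag{5}$$

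Call the batch *old* if $a\to\infty$, or if $\omega=0$ and $a\ge1$. Theorem 2 in Appendix C shows that an old batch satisfies

$$q^\top v_T\to0,\qquad |q|^2\to Q:=\chi e^{-(2-\alpha)\chi s},\qquad \chi=\frac{1-\omega^2}{1-(1-\alpha)^2\omega^2}. \tag{6}$$

The threshold is therefore $\kappa\asymp(Bd)^{-1/2}$. Far below it, $\omega=1$ and $q$ has no component orthogonal to the head. The state is then the logit together with noise. Far above it, $\omega=0$ and $Q=e^{-(2-\alpha)s}$. This case includes equal learning rates, and every batch except the last is old.

## 4 Pre-Generation Hallucination Detection

**Detection task.** Assume $\omega<1$ and fix an old batch. Let $Y=1$ when the model's answer is wrong. A detector receives labels for $N$ reference questions from this batch and scores the remaining questions.

By Eq. 6, half of the answers are wrong. The logits have limiting law $\mathcal N(0,r^2)$, and $r$ exceeds the logit magnitude on the facts just learned.

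**Output-based detection.** The logit function is $x\mapsto\beta^\top x$ with $\beta=W_T^\top u_T$. Give a detector all of $\beta$, perturbed only by noise of size $e^{-\sqrt D}$. Also give it the initialization, every other batch except the last, all keys in the evaluated batch, and half of their answers. Theorem 3 in Appendix D shows that its AUROC still tends to $1/2$.

**Recovering the answer.** A reference's correctness label and the model's answer together determine its true answer. Form $\bar q=N^{-1}\sum_ny_nh_n$, and suppose $N/d\to\tau\in(0,\infty]$. Define

$$\Gamma_\tau=\frac{\mu^2Q}{\sqrt{\mu^2Q(1-Q)+1/\tau}}. \tag{7}$$

Let $\Phi$ be the standard normal distribution function. The readout $\operatorname{sign}(\bar q^\top h)$ has limiting accuracy $\Phi(\Gamma_\tau)$. The score $-\operatorname{sign}(f)\,\bar q^\top h$ has limiting AUROC $\Phi(\sqrt2\,\Gamma_\tau)$.

For example, take $\kappa=1$, $\alpha=0.1$, and $N\gg d$. After $0.1dD$ further facts, the states still return about 98% of the answers. Appendix E.3 shows that no choice of $W$ supports linear recovery of more than order $dD$ facts.

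**Local mixture energy.** Anonymous (2027) center the states by the reference mean and scale them to unit length. For a test state $z$, let the columns of $Z_c$ be its $k$ nearest references with $Y=c$. Their energy is

$$E_c(z)=\min_{w\ge0,\ \sum_nw_n=1}\Big\{2\sum_nw_n\log(kw_n)+\varepsilon^{-1}|z-Z_cw|^2\Big\}. \tag{8}$$

Here $\varepsilon$ is a fixed positive multiple of the mean pairwise cosine distance. Questions are ranked by $E_0-E_1$. When $N\ge d^5$ and $k$ is a fixed fraction of each class, Theorem 4 in Appendix E gives

$$\mathrm{AUROC}\to\frac2\pi\int_0^{\pi/2}\Phi\big(\Gamma_\infty(\cos t+\sin t)\big)\,dt. \tag{9}$$

This lies between $\Phi(\Gamma_\infty)$ and the optimum $\Phi(\sqrt2\,\Gamma_\infty)$. It equals one when $\omega=s=0$.

A nonlinear score is necessary. Under Eq. 4, both correctness classes are symmetric under $h\mapsto-h$, so every linear score has AUROC $1/2$.

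## 5 Discussion

In this model, hallucination and its detectability have one cause. Movement of the head removes old facts from the output and protects them from later updates. Analyses with a fixed head cannot exhibit this effect.

The results concern a linear memory with binary answers and isotropic Gaussian keys. Attention weights are not trained, each batch is visited once, and references come from the evaluated batch. Isotropy is used to keep the regrowing head on course. The errors arise from later training, and we make no claim about errors copied from false text. Whether this mechanism explains detector performance in pretrained models is an empirical question that we have not tested.

## A Associative Memory Model

**Data and objective.** The entries of $X_j\in\mathbb R^{B\times D}$ are $\mathcal N(0,1/D)$, those of $y_j$ are uniform signs, and those of $W_0$ are $\mathcal N(0,1)$. All are independent. The initial head $u_0$ is a fixed unit vector.

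The loss is $\psi(f)-yf$, where $\psi$ is even and $C^3$, $\psi''$ is bounded above and below by positive constants, and $\psi'''$ is bounded. Examples are $\psi(f)=f^2/2$ and $\psi(f)=\log(2\cosh f)+\epsilon f^2$ with $\epsilon>0$.

Let $b>0$ solve $\psi'(b)=1$, and put $r=b/\mu$. For standard normal $G$ and $\hat u=u/|u|$, define

$$\phi(\rho)=\mathbb E\psi''(\rho G),\qquad J(u)=\hat u\int_0^{|u|}\frac{d\rho}{\phi(\rho)},\qquad J(0)=0.$$

**Training.** On a batch $(X,y)$, with $e=y-\psi'(XW^\top u)$, the flow is

$$\dot W=ue^\top X,\qquad \dot u=\kappa WX^\top e.$$

Differentiation shows that

$$\kappa WW^\top-uu^\top\quad\text{is constant}. \tag{10}$$

The pair $(W_j,u_j)$ is the limit of this flow on batch $j$, started from $(W_{j-1},u_{j-1})$. If the limit does not exist, we leave the parameters unchanged.

**Asymptotic regime.** Throughout, $\alpha$ and $\psi$ are fixed, the limits in Eq. 5 exist, and

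$$D,d\to\infty,\qquad d\le D^{c_0},\qquad T=O(d),\qquad \kappa\ge D^{-3/4}.$$

Positive constants $c,C$ may change between lines. They depend only on $\alpha$, $\psi$, and the bound on $T/d$. The exponent $c_0\le1/10$ is chosen last, so fixed powers of $d$ and $T$ can be absorbed into errors $D^{-c}$. Matrix errors may therefore be read in either operator or Frobenius norm. Limits of random quantities are in probability.

## B Gradient Flow on One Batch

### B.1 Main theorem

**Theorem 1 (Head direction and memory update).** *With probability tending to one, the flow converges on every batch, $u_j=rv_j+O(D^{-c})$ with $v_j$ given by Eq. 2, and Eq. 3 holds with error $O(D^{1/2-c})$.*

Condition on the past and use the superscript $0$ for values at the start of a batch. Assume that $|u^0|$ lies in a fixed compact subinterval of $(0,\infty)$ with $1$ and $r$ in its interior, and that

$$S:=W^0W^{0\top}/D=I+O(D^{-1/4}).$$

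These conditions hold initially with high probability. The conclusion of the theorem and Eq. 10 restore them after each batch with the same constants. It therefore suffices to treat one batch with failure probability $O(e^{-cd}+D^{-c})$.

Give $\mathbb R^B$ the inner product $\langle z,z'\rangle=z^\top z'/B$ and the corresponding norm $\|\cdot\|$. Regard $H=XW^\top$ as an operator into this space, with adjoint $H^*=H^\top/B$. Set

$$\lambda=\kappa B,\qquad \delta=\sqrt{d/B}+\lambda^{-1},\qquad \nu=D^{-1/5},$$

so that $D^{-1/2}\le\delta\le CD^{-1/4}$. Define

$$m=H^*y,\quad F(H,u)=H^*\psi'(Hu),\quad g=m-F(H,u),\quad p=m+\lambda^{-1}J(u).$$

The flow becomes $\dot H=\Theta eu^\top$ and $\dot u=\lambda g$. The vector in Eq. 2 is $\hat p^0$. We will show that $p$ keeps its direction while the head collapses and regrows.

### B.2 A comparison curve and initial estimates

For a unit vector $v$, define a curve in $\mathbb R^B$ by

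$$\tilde h_v(0)=H^0v,\qquad \tilde h_v'=\Theta\tilde e,\qquad \tilde e=y-\psi'(\tilde r\tilde h_v),$$

where the scalar $\tilde r$ solves $\langle\tilde h_v,\tilde e\rangle=0$. Along this curve, $\langle\tilde h_v,\Theta^{-1}\tilde h_v\rangle$ is constant. Under (i) below, $\|\tilde h_v\|$ therefore stays in $[c,C]$. Strong monotonicity of $\psi'$ then makes $\tilde r$ bounded and Lipschitz in $\tilde h_v$, so the curve exists for all times.

**Lemma 1.** *Fix any radius $C'$. Except with probability $O(e^{-cd}+D^{-c})$, the following hold for all unit $v$, all $|u|,|\rho|\le C'$, and all $0\le\sigma\le\log D$.*

*(i) The singular values of $\Theta$ and $H^0$ lie in $[c,C]$, and $B^{-1}\sum_n(H^0v)_n^4\le C$.*

*(ii) $|m^0|\le C\delta$ and $|p^0|\ge c\delta$.*

*(iii) $|F(H^0,u)-\phi(|u|)u|\le\nu|u|$ and $|\langle y,\Theta(y-\psi'(H^0u))\rangle-1|\le\nu$.*

*(iv) $|(I-vv^\top)H^{0*}\psi'(\rho\tilde h_v(\sigma))|\le\nu|\rho|$.*

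*(v) $H^{0*}\Theta^{-1}H^0=I+O(\nu)$, $H^{0*}\Theta^{-1}y=O(\nu)$, and $\langle y,\Theta^{-1}y\rangle=\mu^{-2}+O(\nu)$.*

*Proof.* We use standard concentration inequalities (Vershynin, 2018). The rows of $H^0$ are independent $\mathcal N(0,S)$ vectors. Gaussian singular-value bounds and the $\ell_2\to\ell_4$ norm bound $C(B^{1/4}+\sqrt d)$ give (i).

The vector $m^0$ is $\mathcal N(0,S/B)$. Except with probability $Ce^{-cd}$, its norm is of order $\sqrt{d/B}$ and its angle with $u^0$ lies in $[\pi/3,2\pi/3]$. This gives (ii).

For (iii) and (iv), divide by $|u|$ or $|\rho|$ where that factor appears. The resulting quantities are $D^C$-Lipschitz in the directions, radii, and $\sigma$. A net of size $e^{Cd\log D}$ thus suffices. At each net point we obtain failure probability $Ce^{-cB\nu^2}$ as follows.

Gaussian integration by parts gives $\mathbb EF(H^0,u)=\phi(|S^{1/2}u|)Su$, and Bernstein's inequality gives the first bound in (iii). For the second, $D\langle y,\Theta y\rangle$ is chi-squared with $D$ degrees of freedom. Hoeffding's inequality in $y$ controls the remaining term.

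For (iv), rotate the rows of $W^0$ by an independent Haar matrix. This preserves the law of $(H^0,\Theta,y)$. Condition on $X$, $y$, and $W^{0\top}v$, which determine $\tilde h_v$. For a unit $z\perp v$, the vector $W^{0\top}z$ is $O(D^{-1/4})W^{0\top}v$ plus a uniformly directed orthogonal vector of length $O(\sqrt D)$. Concentration on the sphere gives the bound.

Finally, $\Pi=X^\top\Theta^{-1}X$ is a uniform projection of rank $B$, and $H^{0*}\Theta^{-1}H^0=W^0\Pi W^{0\top}/B$. This gives the first part of (v). Hoeffding's inequality gives the second. For the third, $D/\langle y,\Theta^{-1}y\rangle$ is chi-squared with $D-B+1$ degrees of freedom. □

### B.3 Relaxation of the head and escape from the saddle

Now fix $v=\hat p^0$ and $P=I-vv^\top$. Put

$$\sigma(t)=\int_0^t|u|,\quad \bar\sigma=\min(\sigma,1),\quad \tilde H=H^0P+\tilde h_v(\sigma)v^\top,\quad \Delta=\|H-\tilde H\|.$$

Letting $u\to0$ in (iii) and $\rho\to0$ in (iv) shows that the singular values of $\tilde H$ lie in $[c,C]$.

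We work until $\sigma$ reaches $c_1\log D$, with $c_1\le1$ chosen below, or until $\Delta$ reaches a small constant. Up to this time, $F(H,\cdot)$ is uniformly Lipschitz and strongly monotone. The loss decreases, so $\|e\|$, $\|Hu\|$, and $|u|$ are bounded. Hence

$$\|H-H^0\|\le C\bar\sigma,\quad |p|\le C(\bar\sigma+\delta),\quad |u|\le C(|p|+|g|),\quad |p|\le C|u|+|g|. \tag{11}$$

We also use $|F(H,u)-F(H',u)|\le C\|H-H'\||u|$ for bounded $H,H'$. Differential inequalities for norms are understood almost everywhere.

Differentiating $g=H^*e$ gives

$$\dot g=\langle e,\Theta e\rangle u-H^*\operatorname{diag}(\psi''(Hu))\big(|u|^2\Theta e+\lambda Hg\big).$$

Thus $\frac d{dt}|g|\le-c\lambda|g|+C|u|$, and

$$|g(t)|\le Ce^{-c\lambda t}+C/\lambda,\qquad \int_0^t|g|\le C(1+\sigma)/\lambda. \tag{12}$$

Write $\gamma=\langle y,\Theta e\rangle$ and $K=\phi(|u|)u-F(H,u)$. By (iii) and Eq. 11,

$$|\gamma-1|\le C(\bar\sigma+\nu),\qquad |K|\le C(\bar\sigma+\nu)|u|.$$

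The Jacobian $J'(u)$ satisfies $J'(u)\phi(|u|)u=u$. It has the form $(\phi(0)^{-1}+k_1)I+k_2\hat u\hat u^\top$ with $|k_1|+|k_2|\le C|u|$. Since $\dot m=\gamma u$, we obtain

$$\dot p=\phi(0)^{-1}p+R, \tag{13}$$

$$R=(\gamma-1)u+\big(J'(u)-\phi(0)^{-1}I\big)p+J'(u)\big(K-\lambda^{-1}J(u)\big).$$

In particular, $|R|\le C(\bar\sigma+\nu)|u|$.

For $\sigma\le1$, Eqs. 11 and 12 give $\sigma\le C\delta+C\int|p|$. By (ii) and Eq. 13,

$$|p|\ge|p^0|+\phi(0)^{-1}\int_0^t|p|-C(\sigma+\nu)\sigma\ge c(\delta+\sigma)$$

as long as $\sigma$ is at most a small constant $\sigma_0$. Unless the flow has been stopped, it reaches $\sigma_0$ in finite time, because $\int|p|$ is bounded by Eqs. 11 and 12.

That time is at least $\sigma_0/C$. Hence $|g|=o(1)$ and $|u|\ge c$ there. Let $L$ be the average loss. Strong convexity in $u$ gives $L\le\psi(0)-c$. Since $L$ decreases and $L\ge\psi(0)-m^\top u$,

$$m^\top u\ge c\quad\text{at all later times}. \tag{14}$$

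Consequently $|p|\ge c(\bar\sigma+\delta)$ throughout the stopped interval.

### B.4 Preservation of the direction

Let $\eta=|\hat p-v|$ and $w=\big|u-|u|v\big|$. We bound $w$, $\dot\Delta$, and $\dot\eta$ in turn.

Choose $\rho\ge0$ with $\langle\tilde h_v,\psi'(\rho\tilde h_v)\rangle=|p|$. Then $\rho\le C|p|$, and (iv) gives

$$F(H,\rho v)=|p|v+O\big((\Delta+\nu)|p|\big).$$

Compare this with $F(H,u)=p-\lambda^{-1}J(u)-g$. Strong monotonicity and Eq. 11 yield

$$w\le2|u-\rho v|\le C|u|(\eta+\Delta+\nu)+C|g|. \tag{15}$$

Similarly, (ii) and (iv) give $F(H,\tilde rv)=m+O(\Delta+\nu)$. Thus $|u-\tilde rv|$ and $\|e-\tilde e\|$ are $O(\Delta+\nu+|g|)$. The derivative of $\tilde H$ is $|u|\Theta\tilde ev^\top$, so

$$\dot\Delta\le C|u|(\eta+\Delta+\nu)+C|g|. \tag{16}$$

Next, $F(H,\cdot)-F(H^0,\cdot)$ is $C\bar\sigma$-Lipschitz on bounded sets. Indeed, its Jacobian is

$$H^{0*}\operatorname{diag}\big(\psi''(Hu)-\psi''(H^0u)\big)H^0+O(\bar\sigma).$$

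Cauchy–Schwarz, the fourth-moment bound in (i), and the bound on $\psi'''$ control the displayed term.

Replace $u$ by $|u|v$ in this difference and apply (iii) and (iv). The result is

$$|PK|\le C\bar\sigma w+C(\Delta+\nu)|u|.$$

Since $|Pu|\le w$ and $|Pp|\le\eta|p|$, the formula for $R$ now gives

$$|PR|\le C\bar\sigma(w+\eta|u|)+C(\Delta+\nu)|u|.$$

The first term of Eq. 13 does not rotate $p$. Therefore

$$\dot\eta\le\frac{|PR|+2\eta|R|}{|p|}\le C|u|\Big(\eta+\frac{\Delta+\nu}{\bar\sigma+\delta}\Big)+C|g|. \tag{17}$$

Let $\bar\eta$ be the running maximum of $\eta$. For $\sigma\le1$, Eqs. 12 and 16 give $\Delta\le C(\sigma\bar\eta+\nu)$. Substitution into Eq. 17 gives

$$\bar\eta\le C\int_0^t\bar\eta\,|u|+C\nu\log(1/\delta).$$

By Grönwall's inequality, $\bar\eta+\Delta\le C\nu\log D$ in this range. For $\sigma\ge1$, Eqs. 16 and 17 have bounded coefficients, so $\eta+\Delta\le Ce^{C\sigma}\nu\log D$.

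Choose $c_1$ small enough that this is $O(D^{-1/10})$. The stopping condition on $\Delta$ is then never met.

### B.5 Convergence and identification of the limit

Equation 10 gives $|m|\le\|H\|\le C(1+|u|)$ at all times. With Eq. 14, this implies $|u|\ge c$ after the escape, so $\sigma\to\infty$.

The excess of $L$ over $\psi(b)-b$ is comparable to $\|e\|^2$, and $\dot L\le-|u|^2\langle e,\Theta e\rangle$. It follows that $\|e\|\le Ce^{-c\sigma}$.

After $\sigma=c_1\log D$, the matrix $H$ therefore moves by only $O(D^{-c})$ and stays uniformly injective. Since $Hu=by+O(\|e\|)$, the head also converges and moves by $O(D^{-c})$. Writing $\rho=|u^\infty|$ and using Eq. 15,

$$u^\infty=\rho v+O(D^{-c}),\qquad H^\infty=H^0P+(b/\rho)yv^\top+O(D^{-c}).$$

All updates lie in the row space of $X$, so $W^\infty-W^0=(H^\infty-H^0)^\top\Theta^{-1}X$. Equation 10 then gives

$$\langle H^\infty v,\Theta^{-1}H^\infty v\rangle=\langle H^0v,\Theta^{-1}H^0v\rangle+O(1/\lambda).$$

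By (v), $b/\rho=\mu+O(D^{-c})$. This proves Theorem 1. □

## C The Law of the Hidden States

**Theorem 2 (State law and memory curve).** *Fix at most $2D^{c_0}$ questions in batch $i$. With probability tending to one, their final states and the final head can be coupled, with errors $O(D^{-c})$, to the following model.*

*There is a random pair $(q,v)$ with $|q|\le|v|=1$. The head is $rv$. Given $(q,v)$, the pairs $(y,h)$ are independent, with uniform $y$ and the Gaussian law in Eq. 4.*

*For an old batch, $|q|^2\to Q$ and $q^\top v\to0$. If $\omega=1$, then $|q-(q^\top v)v|\to0$ at every age.*

### C.1 Fresh randomness in each batch

Write $S_j=W_jW_j^\top/D$ and $\bar\alpha=\alpha(2-\alpha)$. The vector

$$\xi_j=(BS_{j-1})^{-1/2}W_{j-1}X_j^\top y_j$$

is standard Gaussian and independent of the past. For $j\ge2$, Theorem 1 gives

$$v_j=\Psi_j(v_{j-1})+O(D^{-c}),\qquad \Psi_j(v)=\frac{J_rv+\kappa\sqrt B\xi_j}{|J_rv+\kappa\sqrt B\xi_j|}. \tag{18}$$

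Rotate the keys of batch $j$ while fixing the row space of $W_{j-1}$ pointwise. This preserves their law, leaves $\xi_j$, $v_j$, and $u_j$ unchanged, and rotates the rows of $W_j$. The component of $W_j^\top v_j$ orthogonal to that row space thus has a uniform direction, given the past and $\xi_j$.

Equation 3 and Lemma 1(v) give $W_{j-1}W_j^\top v_j/D=(1-\alpha)v_j+O(D^{-c})$. Also $|W_j^\top v_j|^2/D=1+O(D^{-c})$. The orthogonal component therefore has squared length $(\bar\alpha+O(D^{-c}))D$.

Give its direction an independent chi-distributed length, and add an independent standard Gaussian vector in the row space. We obtain $\mathcal Z_j\sim\mathcal N(0,I_D)$, independent of the past and $\xi_j$, with

$$W_j=(I-\alpha v_jv_j^\top)W_{j-1}+\sqrt{\bar\alpha}\,v_j\mathcal Z_j^\top+O(D^{1/2-c}). \tag{19}$$

### C.2 The coupling

Apply Eqs. 3 and 19 to the keys in batch $i$. The resulting error matrices have exchangeable rows. By Markov's inequality, their selected rows are all $O(D^{-c})$ after decreasing $c$.

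The state of a selected question thus starts from $(I-v_iv_i^\top)g_n+\mu y_nv_i$ and evolves by

$$h\mapsto(I-\alpha v_jv_j^\top)h+\sqrt{\bar\alpha}\,g_{n,j}v_j, \tag{20}$$

up to errors $O(D^{-c})$. Here $g_n=S_{i-1}^{-1/2}W_{i-1}x_n$. The variables $g_{n,j}$ are obtained by whitening $(\mathcal Z_j^\top x_n)_n$, whose conditional covariance is $I+O(D^{-c})$. All these variables are independent standard Gaussians.

It remains to make the directions independent of them. Define $\bar v_i$ by deleting the selected questions from the sum in Eq. 2, which changes $v_i$ by $O(D^{-c})$. Set $\bar v_j=\Psi_j(\bar v_{j-1})$ for $j>i$.

With probability tending to one, $(\hat\xi_j^\top v)^2\le C\log d/d$ for every $j$ and both $v\in\{v_{j-1},\bar v_{j-1}\}$. The denominators in Eq. 18 are then at least $J_r(1-C\log d/d)$. The inequality $|\hat z-\hat z'|\le2|z-z'|/(|z|+|z'|)$ shows that errors grow by at most $(1+C\log d/d)^T\le d^C$.

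We may therefore replace every $v_j$ by $\bar v_j$, including in the definition of $q$, and take $v=\bar v_T$. For $A=I-\alpha\bar v_j\bar v_j^\top$, we have $A^2+\bar\alpha\bar v_j\bar v_j^\top=I$. Thus Eq. 20 maps the Gaussian law with parameter $q$ to the one with parameter $Aq$. This proves the coupling.

### C.3 The memory curve

Let $q_j$ be the value of $q$ after batch $j$, and put $t_j=\bar v_j^\top\hat q_{j-1}$. Then

$$|q_j|^2=|q_{j-1}|^2(1-\bar\alpha t_j^2),\qquad t_{j+1}=\omega_{j+1}\frac{(1-\alpha)t_j}{\sqrt{1-\bar\alpha t_j^2}}+\omega'_{j+1}\frac{G_{j+1}}{\sqrt d}.$$

The $G_j=\xi_j^\top\hat q_{j-1}$ are independent standard Gaussians. By Eq. 18, $\omega_j\to\omega$ and $\omega'_j\to\sqrt{1-\omega^2}$ uniformly in $j$.

For fixed $l\ge1$, the overlap $\bar v_{i+l}^\top q_{i+l-1}$ tends to $\omega^l(1-\alpha)^{l-1}$. Hence

$$|q_{i+l}|^2\to1-\bar\alpha\omega^2\sum_{n=0}^{l-1}\big((1-\alpha)\omega\big)^{2n}.$$

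The right side tends to $\chi$ as $l\to\infty$.

If $\omega=1$, then $q=(1-\alpha)^av+o_P(1)$ for bounded $a$. Since $|q_j|$ decreases, $|q|\to0$ when $a\to\infty$. This settles that case.

Suppose $\omega<1$. Discard the first $l$ steps, with $l\to\infty$ sufficiently slowly. No steps need be discarded if $\omega=0$. The bound $|t_{j+1}|\le\omega_{j+1}|t_j|+o_P(1)$ makes all remaining $t_j$ uniformly small.

Their recursion is then a vanishing perturbation, in $\ell_2$, of the stable autoregression

$$t_{j+1}=(1-\alpha)\omega t_j+\sqrt{(1-\omega^2)/d}\,G_{j+1}.$$

Its stationary variance is $\chi/d$, so the law of large numbers gives $\sum t_j^2\to\chi s/\alpha$. Therefore $|q|^2\to\chi e^{-\bar\alpha\chi s/\alpha}=Q$. Finally, $|q^\top v|\le|t_T|\to0$. □

## D Output-Based Detection

Let $\mathcal F$ contain the initialization and all data in batches $1,\dots,T-1$ except $y_i$. Let $\tilde\beta=\beta+e^{-\sqrt D}G$, with an independent $G\sim\mathcal N(0,I_D)$.

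**Theorem 3 (Outputs are at chance).** *Suppose $\omega<1$ and batch $i$ is old. Any possibly randomized detector that observes $\tilde\beta$, $\mathcal F$, and the answers to a fixed set of at most $B/2$ questions in that batch has AUROC tending to $1/2$ on the remaining questions.*

*Proof.* The map $W\mapsto W-v_jv_j^\top W\Pi_j$ is an orthogonal projection in Frobenius norm. Unrolling Eq. 3 therefore gives

$$W_{T-1}=A+V_{T-1}+o_P(\sqrt D).$$

Here $A$ depends only on $\mathcal F$ and $v_1,\dots,v_{T-1}$, and

$$V_i=\mu v_iy_i^\top\Theta_i^{-1}X_i,\qquad V_j=V_{j-1}-v_jv_j^\top V_{j-1}\Pi_j.$$

We have $\|V_j\|_F\le\|V_i\|_F=O_P(\sqrt D)$ and $|V_j^\top v_j|\le|V_{j-1}^\top v_j|$. Given the past, $|V_{j-1}^\top\xi_j|^2$ has mean $\|V_{j-1}\|_F^2$. Iterating Eq. 18 yields

$$|V_{T-1}^\top v_T|\le\|V_i\|_F\big((\omega+o(1))^a+O_P(d^{-1/2})+O(D^{-c})\big)=o_P(\sqrt D).$$

With $\rho=r\sqrt{\bar\alpha}$, Eq. 19 now gives

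$$\big|\tilde\beta-r(1-\alpha)A^\top v_T\big|^2=\rho^2D+o_P(D).$$

Choose a $1/D$-net for $(v_1,\dots,v_T)$. It has $e^{o(D)}$ elements, and rounding to it moves $A^\top v_T$ by $o_P(\sqrt D)$. Let $\mathsf q$ be the uniform mixture, over this net, of the densities $\mathcal N(r(1-\alpha)A^\top v_T,\rho^2I)$. This mixture depends only on $\mathcal F$, and

$$\mathsf q(\tilde\beta)\ge(2\pi e\rho^2)^{-D/2}e^{-o_P(D)}. \tag{21}$$

We next bound the true density. Condition on $\mathcal F$, on $y_i$, on the component of $\beta$ in the row space of $W_{T-1}$, and on the length of its orthogonal component. By the rotation argument in Appendix C.1, the orthogonal component is uniform on a sphere. Its radius is $(\rho+o_P(1))\sqrt D$.

After adding the noise, the row-space component has density at most $e^{d\sqrt D}$. The length of the orthogonal component has density at most $\sqrt De^{\sqrt D}$. This holds because the integral of a Gaussian density over any sphere is at most the $L^1$ norm of its gradient. Dividing by the area of the sphere bounds the conditional density $\mathsf p$ by

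$$\mathsf p(\tilde\beta)\le(2\pi e\rho^2)^{-D/2}e^{o_P(D)}. \tag{22}$$

Let $\mathbb Q$ be the law under which $\tilde\beta$ is drawn from $\mathsf q$, independently of $y_i$ given $\mathcal F$. For every $\epsilon>0$ and every event $\mathcal A$ determined by $(\mathcal F,y_i,\tilde\beta)$ and the detector's randomness, Eqs. 21 and 22 give

$$\mathbb P(\mathcal A)\le o(1)+e^{\epsilon D}\mathbb Q(\mathcal A). \tag{23}$$

Define error labels using $\tilde\beta$ in place of $\beta$. By Theorem 2, this changes $o_P(B)$ labels, and both classes are asymptotically balanced. The AUROC therefore changes by $o_P(1)$.

Under $\mathbb Q$, the $n$ test labels are independent fair bits, independent of the scores. If the scores have midranks $R_l$ and the classes have sizes $n_0,n_1$, then

$$\mathrm{AUROC}-\tfrac12=\frac1{n_0n_1}\sum_l\big(Y_l-\tfrac12\big)\big(R_l-\tfrac{n+1}2\big).$$

Hoeffding's inequality bounds the $\mathbb Q$-probability of a deviation $t$ by $Ce^{-ct^2D}$. Apply Eq. 23 with $\epsilon<ct^2$. □

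## E State-Based Detection

**Theorem 4 (Recovery and detection).** *Suppose $\omega<1$, batch $i$ is old, and $N\le D^{c_0}$.*

*(a) If $N/d\to\tau\in(0,\infty]$, the readout in Section 4 has accuracy tending to $\Phi(\Gamma_\tau)$, and its score has AUROC tending to $\Phi(\sqrt2\,\Gamma_\tau)$. For $\tau=\infty$, these are the limiting Bayes-optimal values for the law in Eq. 4.*

*(b) If $N\ge d^5$ and $2k/N\to\ell\in(0,1)$, local mixture energy satisfies Eq. 9.*

The numerator and denominator of the empirical AUROC are averages over pairs. Their first two moments involve at most four test questions. By Theorem 2 and exchangeability, it suffices to identify the limiting score law in the Gaussian model, using estimates that tolerate its $O(D^{-c})$ errors.

### E.1 The signed reference average

Given $(q,v)$, the vector $\bar q$ is $\mathcal N(\mu q,(I-qq^\top)/N)$. Thus

$$\bar q^\top q\to\mu Q,\qquad |\bar q|^2\to\mu^2Q+1/\tau,\qquad \bar q^\top v\to0.$$

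For a test question, $(\bar q^\top h,v^\top h)$ given $y$ converges to a Gaussian vector. Its mean is $(\mu^2Qy,0)$ and its covariance is $\operatorname{diag}(\mu^2Q(1-Q)+1/\tau,\,1)$. This gives both formulas in (a).

Under Eq. 4, the log odds of an error are $-2\mu\operatorname{sign}(f)\,q^\top h/(1-|q|^2)$. When $\tau=\infty$, the proposed score gives the same ranking in the limit. This proves (a). □

### E.2 Local mixture energy

Constants in this subsection may also depend on $\ell$ and the multiplier defining $\varepsilon$.

**Class geometry.** Split $h=(h_\parallel,h_\perp)$ along the plane spanned by $q$ and $v$, with first basis vector $\hat q$. The component $h_\perp$ is standard Gaussian and independent of $(h_\parallel,Y)$. In each class, $h_\parallel$ is symmetric about zero. Its limiting law in class $c$ is that of

$$y\big(\mu\sqrt Q+\sqrt{1-Q}\,G,\ (-1)^c|G'|\big), \tag{24}$$

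with independent standard Gaussians $G,G'$, and its moments converge. The two limiting second-moment matrices have equal diagonals. Their off-diagonal entries are $(-1)^c\mu\sqrt{2Q/\pi}$.

Fix a unit test state $z$ and put $\zeta=\sqrt d\,z_\parallel$. This equals the plane component of the unnormalized test state up to $o_P(1)$. We may restrict to bounded $\zeta$.

For a reference state $h$, its scaled similarity to $z$ is

$$\Xi=\sqrt d\,z^\top\hat h=b_1U+b_2,\qquad b_1=\frac{|z_\perp||h_\perp|}{|h|},\qquad b_2=\frac{\zeta^\top h_\parallel}{|h|}.$$

The variable $U$ is independent of $(h_\parallel,|h_\perp|,Y)$ and has density proportional to $(1-u^2/d)_+^{(d-5)/2}$. In every fixed $L^p$, we have $b_2=O(d^{-1/2})$ and $1-b_1=O(d^{-1})$. Moreover,

$$\mathbb E_cb_2=0,\quad d\,\mathbb E_cb_2^2=\mathbb E_c(\zeta^\top h_\parallel)^2+o(1),\quad 2d\,\mathbb E_c(1-b_1)=|\zeta|^2+\mathbb E_c|h_\parallel|^2+o(1). \tag{25}$$

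**Population neighborhoods.** Convex duality for Eq. 8, as in Anonymous (2027, Appendix E.3), gives

$$E_c(z)=\max_\theta\big\{2\theta^\top z-2\Lambda_c(\theta)-\varepsilon|\theta|^2\big\}. \tag{26}$$

Here $\Lambda_c$ is the log moment-generating function of the $k$ neighbors. The maximizer has norm at most $2/\varepsilon$.

We replace the neighbors by the class law of $\hat h$ conditioned on the top fraction $\ell_c=k/(N\,\mathbb P(Y=c))$ of $\Xi$. Note that $\ell_c\to\ell$. The errors are as follows.

- Centering and coupling move unit states by $O_P(N^{-1/2})$, apart from an exponentially small fraction. With probability tending to one, coupling changes no reference label.
- Since $U$ has bounded density, the empirical and population selection rules disagree on a fraction $O_P(\sqrt{d/N}+e^{-cd})$.
- Hoeffding's inequality on a net of $\theta$ gives sampling error $O_P(\sqrt{d\log N/N})$.
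- The mean cosine distance is $1+o_P(d^{-2})$, so $\varepsilon$ may be treated as constant.

Together these change $E_c$ by $o_P(d^{-3/2})$.

**Reduction to one dimension.** At $\theta=\vartheta z$ with bounded $\vartheta$, we have $\nabla\Lambda_c=\mathbb E_c[w(\Xi)\hat h]$ for a bounded weight function $w$.

Pair $h_\parallel$ with $-h_\parallel$. This shifts $\Xi$ by $2b_2$, which changes its conditional law by $O(|b_2|)$ in total variation when $b_1\ge1/2$. Hence the plane component of $\nabla\Lambda_c$ is $O(1/d)$.

By rotational symmetry, the other component is a multiple of $\hat z_\perp$ of size $O(d^{-1/2})$. Since $|\hat z_\perp-z|=O(d^{-1/2})$, the part of $\nabla\Lambda_c$ orthogonal to $z$ is $O(1/d)$. By strong concavity, restricting Eq. 26 to $\theta=\vartheta z$ costs $O(d^{-2})$. The restricted maximizer tends to $1/\varepsilon$.

**Expansion of the energy.** For $\vartheta>0$, the upper-tail formula of Rockafellar & Uryasev (2000) reads

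$$e^{\Lambda_c(\vartheta z)}=\min_t\Big\{e^{\vartheta t/\sqrt d}+\frac{\mathbb E_c\,\mathcal G(\Xi)}{\ell_c\sqrt d}\Big\},\qquad \mathcal G(x)=\sqrt d\big(e^{\vartheta x/\sqrt d}-e^{\vartheta t/\sqrt d}\big)_+.$$

The minimizer is the quantile of $\Xi$, which tends to $t_\ell=\Phi^{-1}(1-\ell)$.

The density of $U$ and its first three derivatives converge to their normal counterparts under a Gaussian envelope. Thus, as $(\vartheta,t)\to(1/\varepsilon,t_\ell)$, the function $\mathbb E_U\,\mathcal G(b_1U+b_2)$ converges in $C^3$ near $(b_1,b_2)=(1,0)$ to

$$\varepsilon^{-1}\mathbb E(b_1G+b_2-t_\ell)_+.$$

At that point, its first derivative in $b_1$ and its second derivative in $b_2$ both equal $\Phi'(t_\ell)/\varepsilon$. The moment bounds make values of $(b_1,b_2)$ outside a fixed neighborhood negligible.

Let $E_c^\circ$ be the restricted energy with $U$ in place of $\Xi$. It does not depend on $z$. To bound $E_c-E_c^\circ$ from above and below, evaluate each optimization at the optimizers of the other. Taylor's theorem and Eq. 25 give

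$$E_c=E_c^\circ-\frac{\Phi'(t_\ell)}{\varepsilon\ell d^{3/2}}\Big[\mathbb E_c(\zeta^\top h_\parallel)^2-|\zeta|^2-\mathbb E_c|h_\parallel|^2+o_P(1)\Big].$$

Subtracting the two classes,

$$E_0-E_1=E_0^\circ-E_1^\circ-\frac{4\mu\sqrt{2Q/\pi}\,\Phi'(t_\ell)}{\varepsilon\ell d^{3/2}}\big[\zeta_1\zeta_2+o_P(1)\big].$$

The detector therefore ranks by $-\zeta_1\zeta_2$ in the limit. By Eq. 24, its AUROC tends to

$$\mathbb E\,\Phi\Big(\Gamma_\infty\frac{|G|+|G'|}{\sqrt{G^2+G'^2}}\Big).$$

Polar coordinates give Eq. 9. □

### E.3 Optimal order of storage

For $\omega<1$ and $T\asymp d$, Theorem 4 recovers order $dD$ facts with accuracy bounded away from chance. No training method improves this order for linear readouts.

**Proposition 1.** *For each $t>0$ there is $C_t$ such that the following holds. If $TB\ge C_t\,d(D+T)$, then with probability tending to one, no matrix $W$ with one linear readout per batch has overall accuracy at least $1/2+t$.*

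*Proof.* Given the keys, the $n=TB$ readout values are quadratic polynomials in $p=d(D+T)$ variables. For $n\ge p$, Warren's theorem (Warren, 1968) bounds the number of their strict sign patterns by $(8en/p)^p$. By Hoeffding's inequality, each pattern agrees with a fraction $1/2+t$ of the random answers with probability at most $e^{-2nt^2}$. The union bound tends to zero when $n/p\ge C_t$. □
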